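\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\let\phi\varphi
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\partial_t}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\ }

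\begin{document}
\title{A Pontryagin principle with free treatment time\\
for a fractional tumor growth model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Colli, Gilardi and Sprekels obtained first-order optimality conditions for a
viscous Cahn--Hilliard model of tumor growth with three fractional operators
$A^{2\rho}$, $B^{2\sigma}$, $C^{2\tau}$. Their theorem concerns a fixed final
time. It requires a coercive $A$, a regular terminal target for the nutrient,
and Sobolev embeddings that bound the exponents from below. We prove a
Pontryagin principle that contains this theorem. The treatment time may be free,
the set of doses nonconvex, and the terminal targets merely square integrable.
Terminal and running state constraints given by $C^1$ functionals on $L^2$ are
allowed. If the running targets and the control bounds are $H^1$ in time, the
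Hamiltonian is absolutely continuous and satisfies a transversality condition,
although the controls are only bounded. For Laplacians on smooth domains and
sufficiently regular separated initial data, the result holds for all
$\rho,\tau>0$ and $0<\sigma\le1/2$, in every dimension and with regular or
singular potentials. For the quartic potential in dimension at most three,
$\sigma>0$ is arbitrary as well. The operator $A$ may carry Neumann conditions;
in that case we require the same of $B$ if the proliferation function vanishes
at a singular point of the potential.

\vskip3mm\noindent
{\bf Key words:} Fractional operators, tumor growth, separation property,
free terminal time, Pontryagin principle, state constraints.

\vskip3mm\noindent
{\bf AMS (MOS) Subject Classification:} 35K55, 35Q92, 35R11, 49K20, 92C50.
\end{abstract}

\section{Introduction}

In \cite{CGS}, Colli, Gilardi and Sprekels studied the optimal control of the
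system
\begin{align}
&\dt\phi+A^{2\rho}\mu=P(\phi)(S-\mu),\label{e1}\\
&\dt\phi+B^{2\sigma}\phi+f(\phi)=\mu,\label{e2}\\
&\dt S+C^{2\tau}S=-P(\phi)(S-\mu)+u,\label{e3}\\
&\phi(0)=\phi_0,\qquad S(0)=S_0,\label{e4}
\end{align}
posed in $Q:=\Omega\times(0,T)$. Here $A$, $B$, $C$ are nonnegative selfadjoint
operators in $L^2(\Omega)$ with compact resolvents, and $\rho,\sigma,\tau>0$.
The unknowns are the tumor fraction $\phi$, the chemical potential $\mu$ and the
nutrient concentration $S$. The control $u$ describes a supply of drugs or
nutrient, and $P\ge0$ is a proliferation function. Finally, $f=F'$ for a
double-well potential $F$, the standard choices being
\[
F_{reg}(s)=\tfrac14(s^2-1)^2,\qquad
F_{log}(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s)-c_1s^2 .
\]

The system is a viscous and fractional version of the model of \cite{HZO}.
Well-posedness with an additional term $\dt\mu$ in \eqref{e1} was shown in
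\cite{CGSwp}. This term is removed in \cite{CGSas}, provided that $A$ is
coercive, or $\inf P>0$, or $F$ is finite on $\R$ and obeys a growth condition.
This leaves out the combination of no-flux conditions, $F_{log}$, and a function
$P$ that vanishes in the healthy phase. For fractional Cahn--Hilliard systems
without nutrient, see \cite{CGSch} on control and \cite{BGS} on regularity in
the nonviscous case.

The main result of \cite{CGS}, Theorem~4.7 there, is a variational inequality
for the minimizers of a tracking functional with fixed final time. It assumes
that $A$ is coercive, that
\begin{equation}\label{old}
D(A^{2\rho})\subset L^\infty(\Omega),\qquad
D(A^\rho),\ D(B^\sigma),\ D(C^\tau)\subset L^4(\Omega),
\end{equation}
and that the terminal target for $S$, if present, lies in $D(C^\tau)$. For
Laplacians in three dimensions, \eqref{old} means $\rho>3/8$ and
$\sigma,\tau\ge3/8$. Optimizing the duration of the treatment is described in
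\cite{CGS} as desirable, but is set aside because of its difficulty.

For nonfractional models, the treatment time was optimized in
\cite{GLR,CRW,Sig} by differentiating the cost with respect to the final time.
As explained in \cite{CRW,Sig}, this method would need controls of class $H^1$
in time if the cost tracked the final nutrient, or charged the control only
during the treatment. A constraint on the final tumor distribution is proposed
in \cite{CRW} as a further problem. Later developments for related models, such
as second-order conditions \cite{CSS} and hyperbolic relaxation \cite{CRS},
concern the Laplacian.

We consider a cost that contains both of the terms just mentioned. With
$\|\cdot\|$ denoting the norm of $L^2(\Omega)$ and $\theta$ the treatment time,
it is
\begin{equation}\label{cost}
\begin{split}
&\cJ(u,\theta):=\int_0^\theta\ell\,dt
+\frac{\kappa_2}2\|\phi(\theta)-\phi_\Omega\|^2
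+\frac{\kappa_4}2\|S(\theta)-S_\Omega\|^2,\\
&\ell:=\frac{\kappa_1}2\|\phi-\phi_Q\|^2+\frac{\kappa_3}2\|S-S_Q\|^2
+\frac{\kappa_5}2\|u\|^2+\kappa_6 .
\end{split}
\end{equation}
Our main result, Theorem~\ref{Main}, contains \cite[Thm.~4.7]{CGS} and improves
both its conclusion and its hypotheses.

The conclusion becomes a Pontryagin principle in Fritz John form. It allows
nonconvex sets of doses, and terminal and running state constraints given by
$C^1$ functionals on $L^2(\Omega)^2$. If $\phi_Q$, $S_Q$ and the control bounds
are $H^1$ in time, it includes an equation for the Hamiltonian and the
optimality condition for $\theta$. No time regularity of the control is needed.

As for the hypotheses, the terminal targets need only be square integrable, and
$F\in C^2$, $P\in C^1$ suffice. Coercivity and \eqref{old} are replaced by the
weaker conditions (A4) and (A5) below. For Laplacians on a smooth domain and
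initial data as in (A6), we cover
\begin{itemize}
\item all $\rho,\tau>0$ and $0<\sigma\le1/2$, in any dimension, for a class of
potentials that includes $F_{reg}$ and $F_{log}$;
\item all $\rho,\sigma,\tau>0$ for $F_{reg}$, in dimension at most three.
\end{itemize}
Each operator may carry Dirichlet, Robin or Neumann conditions, with one
restriction: if $A$ is the Neumann Laplacian and $P$ vanishes at a finite
endpoint of the domain of $F$, then $B$ must be the Neumann Laplacian too. For
Laplacians with $\sigma>1/2$, we make no claim about singular potentials.

Most of the work goes into keeping $\phi$ away from the singularities of $f$.
We estimate $\|\mu\|_\infty$ by a sublinear function of itself, which is
possible for arbitrarily small exponents. In the Neumann case with degenerate
$P$, mass is not conserved and the energy does not control the mean of $\mu$.
We handle this by estimating the spatial oscillation of $f(\phi)$ independently
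of that mean. The condition for $\theta$ is found by a change of the time
variable, so that $\dt S$ is never evaluated at a single instant.

Several tools are borrowed. The two energy estimates and the truncation argument
are adapted from \cite{CGS}. The $L^1$ bound for $f(\phi)$ and the comparison
with ordinary differential equations follow \cite{MZ}. Local existence is
deduced from the inverse function theorem as in \cite{Ham}. Changes of time and
chattering controls are classical in control theory; see \cite{RZ} and
\cite{War}, respectively.

Section~\ref{STATE} contains the assumptions and the analysis of the state
system. In Section~\ref{MAP}, we differentiate the state with respect to the
control and to changes of time. The control problem is treated in
Section~\ref{CONTROL}.

\section{The state system}\label{STATE}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain, and let $H:=L^2(\Omega)$
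with inner product $(\cdot,\cdot)$. We write $\|\cdot\|_p$ for the norm of
$L^p(\Omega)$ and $\|\cdot\|_{p\to q}$ for the corresponding operator norms.
The mean of $v$ is $\mean v$, and $v^\perp:=v-\mean v$. The space $L^{s,p}$,
with norm $\|\cdot\|_{s,p}$, consists of the measurable functions on $Q$ for
which $t\mapsto\|v(t)\|_p$ is in $L^s(0,T)$. By a \emph{Laplacian} we mean
$-\Delta$ on a smooth $\Omega$ with homogeneous Dirichlet, Neumann or Robin
conditions, the Robin coefficient being a positive constant. We set
\[
\cA:=A^{2\rho},\qquad \cB:=B^{2\sigma},\qquad \cC:=C^{2\tau},\qquad
R:=(I+\cA)^{-1}.
\]
As in \cite{CGS}, $V_A^s:=D(A^s)$ has the graph norm $\|\cdot\|_{A,s}$, and
likewise for $B$ and $C$. The following assumptions hold throughout the paper.

\begin{itemize}
\item[(A1)] $A$, $B$, $C$ are nonnegative selfadjoint operators in $H$ with
compact resolvents, and $\rho,\sigma,\tau>0$.

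\item[(A2)] $F\in C^2(a,b)$ with $-\infty\le a<0<b\le+\infty$. The derivative
$f=F'$ tends to $-\infty$ at $a$ and to $+\infty$ at $b$, and $f'>-c_0$ for some
$c_0>0$. The function $P\in C^1(a,b)$ is nonnegative, bounded and Lipschitz
continuous with constant $L$. It is extended by continuity to finite endpoints.

\item[(A3)] One of the following holds:

(i) $(\cB v,\psi(v))\ge0$ for all $v\in V_B^{2\sigma}$ and all nondecreasing
Lipschitz functions $\psi:\R\to\R$ with $\psi(0)=0$;

(ii) $d\le3$, $B$ is a Laplacian, $\sigma>1/2$, $(a,b)=\R$, and
$|f(s)|\le c(1+|s|^3)$.

\item[(A4)] There is $m\in[2,\infty)$ with $\|R\|_{m\to\infty}<\infty$. If
$m=2$, then $\|vw\|\le c\|v\|_{B,\sigma}\|w\|_{C,2\tau}$ for $v\in V_B^\sigma$
and $w\in V_C^{2\tau}$. If $m>2$, then, for some $\alpha\in(0,1)$,
\[
\|e^{-t\cC}\|_{m\to m}+t^{\alpha/2}\|e^{-t\cC}\|_{m\to\infty}
+t^\alpha\|R\cB e^{-t\cB}\|_{m\to\infty}\le c\quad\hbox{for }0<t\le T.
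\]

\item[(A5)] Either $A$ is injective, or its kernel consists of the constants.
In the second case, if $P$ vanishes at a finite endpoint of $(a,b)$, then $m>2$
and the constants belong to the kernel of $B$.

\item[(A6)] $\phi_0\in V_B^{2\sigma}$, $\cB\phi_0\in L^m(\Omega)$,
$S_0\in V_C^\tau\cap L^m(\Omega)$, and $a_0\le\phi_0\le b_0$ for constants
$a<a_0\le0\le b_0<b$.
\end{itemize}
By (A2), both $F$ and $s\mapsto sf(s)$ are bounded from below, and
$f_1(s):=f(s)-f(0)+c_0s$ is an increasing bijection of $(a,b)$ onto $\R$ with
$f_1(0)=0$.

\begin{remark}\label{Source}
The hypotheses of \cite{CGS} imply (A1)--(A6) with $m=2$. Indeed, (A3)(i) and
the injectivity of $A$ are assumed there, and (A4) follows from \eqref{old}.
\end{remark}

\begin{remark}\label{Facts}
We will use two properties of $\cB$:
\begin{align}
&\|e^{-t\cB}\|_{p\to p}\le c\quad\hbox{for }0\le t\le T,\ 2\le p\le\infty,
\label{bdd}\\
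&\|\dt v\|_{4,m}+\|\cB v\|_{4,m}\le c\|g\|_{4,m}
\quad\hbox{if }\ \dt v+\cB v=g\in L^{4,m},\ v(0)=0.\label{mr}
\end{align}
Under (A3)(i), testing by truncations shows that $e^{-t\cB}$ preserves the
bounds $k_1\le v\le k_2$ whenever $k_1\le0\le k_2$. Being symmetric, it is then
a contraction in every $L^p(\Omega)$. Such semigroups have maximal regularity
in $L^p(\Omega)$ for $1<p<\infty$ \cite{Lam}, and this property does not depend
on the time exponent in $(1,\infty)$ \cite{Dore}. This gives \eqref{mr}.

The heat kernel of a Laplacian has Gaussian upper bounds. Consequently, a
Laplacian is sectorial of angle zero in $L^p(\Omega)$ for $1\le p<\infty$. For
$1<p<\infty$ it has a bounded $H^\infty$ calculus of every positive angle, after
splitting off the constants in the Neumann case \cite{Are,DR,Ouh}. Both
properties pass to all positive powers \cite{Haa}. Every such power therefore
generates a bounded analytic semigroup in $L^p(\Omega)$, $1\le p<\infty$, which
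is bounded in $L^\infty(\Omega)$ by duality. It also has maximal regularity for
$1<p<\infty$ \cite{DV}. In particular, \eqref{bdd} and \eqref{mr} hold under
(A3)(ii).
\end{remark}

For Laplacians, (A4) puts no restriction on the exponents.

\begin{proposition}\label{Laplace}
Let $A$, $B$, $C$ be Laplacians, possibly with different boundary conditions,
and let $\rho,\sigma,\tau>0$. Then {\rm(A4)} holds for every finite
$m>\max\{2,d/(2\rho),d/(2\tau)\}$. If $\sigma\le1/2$, then {\rm(A3)(i)} holds.
\end{proposition}

\begin{proof}
Choose $N$ with $d/(8\min\{\rho,\tau\})<N<m/4$. Since
$D(\cA^N)\subset H^{4\rho N}(\Omega)\subset L^\infty(\Omega)$, we have
$\|e^{-t\cA}\|_{2\to\infty}\le c(1+t^{-N})$. Interpolation with the $L^\infty$
bound gives $\|e^{-t\cA}\|_{m\to\infty}\le c(1+t^{-2N/m})$, where $2N/m<1/2$.
The same argument gives the bounds required of $\cC$. Moreover,
\[
R^{1/2}=\frac1{\Gamma(1/2)}\int_0^\infty t^{-1/2}e^{-t}e^{-t\cA}\,dt
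\]
maps $L^m(\Omega)$ boundedly into $L^\infty(\Omega)$, and hence so does $R$.

For $0<s<1/4$ one has $V_A^s=V_B^s=H^{2s}(\Omega)$ \cite{Fuj}. Thus
$\cB^\eps R^{1/2}$ is bounded in $H$ for some $\eps\in(0,1)$. Taking adjoints,
we obtain $\|R^{1/2}\cB e^{-t\cB}\|_{2\to2}\le ct^{\eps-1}$. By analyticity,
the norm of the same operator in $L^{2m}(\Omega)$ is at most $c/t$. By the
Riesz--Thorin theorem, its norm in $L^m(\Omega)$ is at most $ct^{-\alpha}$ for
some $\alpha<1$. Composing with $R^{1/2}$, and enlarging $\alpha$ if necessary,
we obtain (A4).

If $\sigma\le1/2$, subordination shows that $e^{-t\cB}$ has a symmetric kernel
$k_t\ge0$ and that $e^{-t\cB}1\le1$. Therefore
\begin{align*}
(v-e^{-t\cB}v,\psi(v))
={}&\frac12\iint k_t(x,x')\,(v(x)-v(x'))\,(\psi(v(x))-\psi(v(x')))\,dx\,dx'\\
&+\int_\Omega(1-e^{-t\cB}1)\,v\,\psi(v)\ \ge\ 0 .
\end{align*}
Dividing by $t$ and letting $t\searrow0$ gives (A3)(i).
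\end{proof}

We work with two spaces of triples $y=(\mu,\phi,S)$. The first is
\[
\cY:=L^2(0,T;V_A^{2\rho})\times
\bigl(H^1(0,T;H)\cap L^2(0,T;V_B^{2\sigma})\bigr)\times
\bigl(H^1(0,T;H)\cap L^2(0,T;V_C^{2\tau})\bigr).
\]
Its last two factors embed in $C^0([0,T];V_B^\sigma)$ and
$C^0([0,T];V_C^\tau)$, respectively, and compactly in $C^0([0,T];H)$. The second
is the Banach space $\cX$, with its natural norm, of all $y\in\cY$ such that
\begin{gather*}
\mu+\cA\mu\in L^{4,m},\qquad \phi\in L^\infty(Q),\qquad \dt\phi\in L^{4,m},
\qquad \dt\phi+\cB\phi\in L^{4,\infty},\\
S\in L^{\infty,m},\qquad \dt S+\cC S\in L^{2,m}.
\end{gather*}
For $y\in\cX$, (A4) gives $\mu\in L^4(0,T;L^\infty(\Omega))$ in the Bochner
sense. The subspaces with $\phi(0)=S(0)=0$ are $\cY_0$ and $\cX_0$, and
$\cZ:=L^{4,m}\times L^{4,\infty}\times L^{2,m}$. We use the same symbols on
shorter time intervals.

We call $\phi$ \emph{separated} if its essential range is a compact subset of
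$(a,b)$. The triples in $\cX$ with separated $\phi$ form an open set $\cO$. A
\emph{solution} is an element of $\cO$ that satisfies \eqref{e1}--\eqref{e4}.
The three equations read $\cF(y)=(0,0,u)$, where
\[
\cF(y):=\begin{pmatrix}
\dt\phi+\cA\mu-P(\phi)(S-\mu)\\
\dt\phi+\cB\phi+f(\phi)-\mu\\
\dt S+\cC S+P(\phi)(S-\mu)\end{pmatrix}.
\]
For given coefficients $\pi,V,\gamma$ and $z=(\eta,\xi,\zeta)$, we also set
\[
\cL z:=\begin{pmatrix}
\dt\xi+\cA\eta-\pi(\zeta-\eta)-\gamma\xi\\
\dt\xi+\cB\xi+V\xi-\eta\\
\dt\zeta+\cC\zeta+\pi(\zeta-\eta)+\gamma\xi\end{pmatrix}.
\]
Superposition with a $C^1$ function is a $C^1$ map in $L^\infty(Q)$. Hence
$\cF:\cO\to\cZ$ is of class $C^1$, and $\cF'(y)=\cL$ with
\begin{equation}\label{coef}
\pi=P(\phi),\qquad V=f'(\phi),\qquad \gamma=P'(\phi)(S-\mu).
\end{equation}
If $y_1,y_2\in\cY$ have separated second components, then
$\cF(y_1)-\cF(y_2)=\cL(y_1-y_2)$ with
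\begin{equation}\label{secant}
\pi=P(\phi_1),\qquad V=\int_0^1f'(\phi^s)\,ds,\qquad
\gamma=(S_2-\mu_2)\int_0^1P'(\phi^s)\,ds,
\end{equation}
where $\phi^s:=\phi_2+s(\phi_1-\phi_2)$. Two lemmas prepare the well-posedness
theorem.

\begin{lemma}\label{Linear}
Let $\pi,V\in L^\infty(Q)$ with $\pi\ge0$, and let $\gamma$ be measurable.

{\rm(a)} Suppose that $\|\gamma(t)v\|\le k(t)\|v\|_{B,\sigma}$ for all
$v\in V_B^\sigma$, with $k\in L^2(0,T)$. Then $\cL:\cY_0\to L^2(Q)^3$ is an
isomorphism. Its inverse is bounded uniformly when the norms of $\pi$, $V$, $k$
stay bounded.

{\rm(b)} If $\gamma\in L^{4,m}$, then $\cL:\cX_0\to\cZ$ is an isomorphism.
\end{lemma}

\begin{proof}
Let $R_t:=(I+\cA+\pi(t))^{-1}$. Then $\|R_t\|_{2\to2}\le1$ and
$R_t=(I-R_t\pi(t))R$. Since $R$ is compact and $(I+\cB)^{-1}$ is injective, the
usual compactness argument gives
$\|Rv\|\le\eps\|v\|+c_\eps\|(I+\cB)^{-1}v\|$ for every $\eps>0$. Hence
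\begin{equation}\label{ehr}
\|R_t\cB v\|\le\eps\|\cB v\|+c_\eps\|v\|
\quad\hbox{for }v\in V_B^{2\sigma},\ \eps>0.
\end{equation}
By duality and interpolation, $R$ maps $L^p(\Omega)$ into $L^q(\Omega)$ for
$1\le p\le m$ and $1/q=1/p-1/m$. Using $R_tv=R(v-\pi(t)R_tv)$ finitely many
times, we find that $\|R_t\|_{m\to\infty}\le c$.

Consider $\cL z=h=(h_1,h_2,h_3)$. Subtracting the second equation from the
first, we may replace the first by
\begin{equation}\label{fix}
\eta=R_t\bigl(\cB\xi+V\xi+\pi\zeta+\gamma\xi+h_1-h_2\bigr).
\end{equation}
Let $\eta$ be given, in $L^{2,2}$ in case (a) and in $L^{4,\infty}$ in case (b).
The second and third equations then determine $\xi$ and $\zeta$ in the required
classes. This follows from the Hilbert space theory in case (a), and from
\eqref{bdd}, \eqref{mr} and (A4) in case (b); the bounded coefficients $V$ and
$\pi$ are handled by Picard iteration. Thus \eqref{fix} takes the form
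$\eta=K\eta+\eta^h$, where $K$ is bounded and linear, and $\eta^h$ depends
linearly and boundedly on $h$. Any solution $\eta$ has the required regularity,
by \eqref{fix}.

The operator $K$ is causal, hence block triangular with respect to any partition
of $(0,T)$. It therefore suffices to invert the diagonal blocks of $I-K$. Let
$h=0$, let $\eta$ be supported in an interval $J$ of length at most
$\delta\le1$, and take all norms over $J$.

In case (a), we have
$\|\cB\xi\|_{2,2}+\sup_J(\|\xi\|_{B,\sigma}+\|\zeta\|)\le c\|\eta\|_{2,2}$.
By \eqref{ehr},
\[
\|K\eta\|_{2,2}\le\bigl(c\eps+c_\eps\delta^{1/2}+c\|k\|_{L^2(J)}\bigr)
\|\eta\|_{2,2}.
\]
The factor is at most $1/2$ on each interval of a suitable partition, whose
cardinality is controlled by the norms of $\pi$, $V$, $k$. This proves (a).

In case (b), we have
$\|\xi\|_{\infty,\infty}+\|\zeta\|_{\infty,m}
\le c\delta^{3/4}\|\eta\|_{4,\infty}$. Then \eqref{mr} and \eqref{ehr} give
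\[
\|K\eta\|_{4,\infty}\le c\|\eta\|_{4,m}+c\delta^{3/4}\|\eta\|_{4,\infty},
\qquad
\|K\eta\|_{4,2}\le(c\eps+c_\eps\delta^{3/4})\|\eta\|_{4,\infty}.
\]
By interpolation, the norm of the block as a map from $L^{4,\infty}$ to
$L^{4,m}$ becomes arbitrarily small if first $\eps$ and then $\delta$ are small.
Applying the first inequality once more, we see that the square of the block
has norm at most $1/2$ in $L^{4,\infty}$. This proves (b).
\end{proof}

A set $\cK\subset L^{2,m}$ is called \emph{dominated} if the functions
$t\mapsto\|u(t)\|_m$, $u\in\cK$, have a common majorant in $L^2(0,T)$.
Singletons and bounded subsets of $L^\infty(Q)$ are dominated.

\begin{lemma}\label{Local}
Let $\cK$ be dominated and $u\in\cK$. On any interval $(0,T')$, $T'\le T$, there
is at most one solution, and if $T'<T$ it extends to a longer interval.
Moreover, a solution exists on some interval $(0,t_0)$. The time $t_0$, a bound
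for the norm of this solution in $\cX$, and a compact subinterval of $(a,b)$
containing the values of $\phi$ can be chosen independently of $u\in\cK$.
\end{lemma}

\begin{proof}
Uniqueness follows from \eqref{secant} and Lemma~\ref{Linear}(b). Take a
solution on $(0,T')$, or just the initial data if $T'=0$. Continue it to $(0,T)$
by requiring $\mu=0$, $\dt\phi+\cB\phi=0$ and $\dt S+\cC S=0$ for $t>T'$. By
Remark~\ref{Facts}, (A4) and (A6), the resulting triple $y^0$ lies in $\cO$.

By Lemma~\ref{Linear}(b) and the inverse function theorem, $\cF$ maps every
sufficiently small neighborhood of $y^0$ in $y^0+\cX_0$ onto a neighborhood of
$\cF(y^0)$ in $\cZ$. Let $h^\eps$ equal $(0,0,u)$ for $t<T'+\eps$ and $\cF(y^0)$
afterwards. Then $h^\eps\to\cF(y^0)$ in $\cZ$ as $\eps\searrow0$, and a preimage
of $h^\eps$ is a solution on $(0,T'+\eps)$. If $T'=0$, then $y^0$ does not
depend on $u$ and the convergence is uniform on $\cK$.
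\end{proof}

\begin{theorem}\label{Wellposed}
Assume {\rm(A1)--(A6)}. For every $u\in L^{2,m}$, problem
\eqref{e1}--\eqref{e4} has a unique solution $y=(\mu,\phi,S)\in\cO$ on $(0,T)$.
For every dominated set $\cK$ there are a constant $K_*$ and a compact interval
$[a_*,b_*]\subset(a,b)$ such that
\begin{equation}\label{global}
\|y\|_{\cX}\le K_*\quad\hbox{and}\quad a_*\le\phi\le b_*\ \hbox{ a.e.\ in }Q,
\qquad\hbox{for all }u\in\cK.
\end{equation}
Furthermore, for each solution there is $k\in L^2(0,T)$ with
\begin{equation}\label{mult}
\|(S-\mu)(t)\,v\|\le k(t)\|v\|_{B,\sigma}
\quad\hbox{for all }v\in V_B^\sigma\hbox{ and a.a.\ }t.
\end{equation}
\end{theorem}

\begin{proof}
We prove \eqref{global} for a solution on any interval $(0,T')$, with constants
independent of $T'$ and of $u\in\cK$. The maximal solution then belongs to $\cO$
on its whole interval of existence, and this interval is $(0,T)$ by
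Lemma~\ref{Local}. The same lemma allows us to assume that $T'>t_0$ and that
the bounds hold on $(0,t_0)$.

Below, $c$ denotes constants that depend only on the data and on $\cK$. Since
$\phi$ is separated, $f_1$ is Lipschitz continuous on its range and can be used
in (A3)(i). We abbreviate
\begin{gather*}
j:=P(\phi)(S-\mu),\qquad g:=\mu-f(\phi)=\dt\phi+\cB\phi,\\
D:=\Bigl(1+\|\dt\phi\|^2+\|A^\rho\mu\|^2
+\int_\Omega P(\phi)(S-\mu)^2\Bigr)^{1/2}.
\end{gather*}
If $m>2$, Duhamel's formula and (A4) give, for a.a.\ $t$,
\begin{align}
\|S(t)\|_\infty&\le ct^{-\alpha/2}
+c\int_0^t(t-s)^{-\alpha/2}\|(u-j)(s)\|_m\,ds,\label{duS}\\
\|R\cB\phi(t)\|_\infty&\le c\|\cB\phi(t_1)\|_m
+c\int_{t_1}^t(t-s)^{-\alpha}\|g(s)\|_m\,ds.\label{duphi}
\end{align}
Here $t_1<t$ is any time with $\cB\phi(t_1)\in L^m(\Omega)$. To justify
\eqref{duphi}, apply $R\cB e^{-h\cB}$ to Duhamel's formula and let
$h\searrow0$.

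\step{First a priori estimate}
Testing the three equations by $\mu$, $\dt\phi$ and $S$ gives
\[
\frac d{dt}\Bigl(\frac12\|B^\sigma\phi\|^2+\int_\Omega F(\phi)
+\frac12\|S\|^2\Bigr)+D^2-1+\|C^\tau S\|^2=(u,S).
\]
We apply Gronwall's lemma. Since $\|j\|\le cD$, we can then use the $L^2$
regularity theory for \eqref{e3}. This yields
\begin{equation}\label{energy}
\sup_t\Bigl(\|\phi\|_{B,\sigma}+\int_\Omega F(\phi)+\|S\|\Bigr)
+\int_0^{T'}\bigl(D^2+\|\dt S\|^2+\|\cC S\|^2\bigr)\le c .
\end{equation}

\step{Second a priori estimate}
This step and the next one establish
\begin{equation}\label{muD}
\|\mu\|\le cD\quad\hbox{a.e.\ in }(0,T').
\end{equation}
If $A$ is injective, its first eigenvalue is positive and \eqref{muD} is clear.
Suppose that its kernel consists of the constants. Then $\|\mu^\perp\|\le cD$,
and only the mean remains to be estimated.

We first show that, for every compact interval $I\subset(a,b)$,
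\begin{equation}\label{m1}
|\mean\mu|\le c_ID\quad\hbox{whenever }\mean\phi\in I .
\end{equation}
Let $\chi:=e^{-\eps\cB}1$, so that $\mean\chi\to1$ as $\eps\searrow0$. Under
(A3)(i) we have $0\le\chi\le1$. We fix $\eps$, depending on $I$, so that
$\phi_*:=\mean\phi\chi/\mean\chi$ takes its values in a fixed compact interval
$I'\subset(a,b)$. By (A2), there is $\delta>0$ with
$f(s)(s-s')\ge\delta|f(s)|-c_I$ for $s\in(a,b)$ and $s'\in I'$. Testing
\eqref{e2} by $\phi-\phi_*$, which has mean zero, gives
$\|f(\phi)\|_1\le c_ID$. Testing by $\chi$ then gives \eqref{m1}. Under
(A3)(ii), the embedding $V_B^\sigma\subset L^6(\Omega)$ gives
$\|f(\phi)\|\le c$, and the test by $\chi$ suffices.

Next, the identity $\mean\mu=(\mu-S)+S-\mu^\perp$ implies
\begin{equation}\label{m2}
\mean\mu^2\mean{P(\phi)}\le cD^2 .
\end{equation}
Finally, testing \eqref{e2} by $\phi$ and using $sf(s)\ge-c$, we obtain
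\begin{equation}\label{m3}
\mean\mu\mean\phi\ge-cD .
\end{equation}

Call an endpoint of $(a,b)$ \emph{critical} if it is finite, $P$ vanishes there,
and $F$ is bounded near it. We claim that if $b$ is not critical, then
$|\mean\mu|\le cD$ whenever $\mean\phi\ge0$. If $b=+\infty$, this follows from
\eqref{energy} and \eqref{m1}. If $b$ is finite and $F(b-)=+\infty$, Jensen's
inequality for $F(s)+c_0s^2/2$ keeps $\mean\phi$ away from $b$, and \eqref{m1}
applies again. If $b$ is finite and $P(b)>0$, we have
$\mean{P(\phi)}\ge P(b)-L(b-\mean\phi)$; we then use \eqref{m2} when $\mean\phi$
is close to $b$, and \eqref{m1} otherwise. The same reasoning applies at $a$.
Thus \eqref{muD} holds if no endpoint is critical.

\step{Third a priori estimate}
Still in the case where $A$ is not injective, suppose that some endpoint is
critical. Then (A3)(i) holds, and (A5) gives $m>2$ and $\cB1=0$. Set
\[
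E:=D+\|\mu^\perp\|_\infty+\|S\|_\infty+\|g\|_\infty .
\]
This function is integrable, since $y\in\cO$ and \eqref{duS} holds. We will
bound its integral by $c$.

Testing \eqref{e2} by $\cB\phi$, which has mean zero, gives
$\|\cB\phi\|^2\le(\mu^\perp-\dt\phi+c_0\phi,\cB\phi)$. Hence
\begin{equation}\label{gD}
\|\mu^\perp\|+\|j\|+\|g\|\le cD .
\end{equation}

We now estimate the oscillation of $f(\phi)$. Restrict $f$ to a compact interval
containing the range of $\phi$, and extend it continuously by constants to a
function $\tilde f$ on $\R$. Then $\tilde f$ is Lipschitz continuous, and
$\tilde f_1(s):=\tilde f(s)+c_0s$ is nondecreasing. Let $\phi_\pm(t)$ solve
\[
\phi_\pm'+\tilde f(\phi_\pm)=\mean\mu\pm\|\mu^\perp\|_\infty,\qquad
\phi_-(0)=a_0,\quad\phi_+(0)=b_0 .
\]
Subtract these equations from \eqref{e2} and test by $(\phi-\phi_+)^+$ and
$-(\phi-\phi_-)^-$, respectively. Since $\cB1=0$, (A3)(i) and Gronwall's lemma
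give $\phi_-\le\phi\le\phi_+$. The mean of $\mu$ cancels in the equation for the
difference:
\[
(\phi_+-\phi_-)'+\tilde f_1(\phi_+)-\tilde f_1(\phi_-)
=2\|\mu^\perp\|_\infty+c_0(\phi_+-\phi_-).
\]
Consequently,
\[
\sup_t(\phi_+-\phi_-)
+\int_0^{T'}\bigl(\tilde f_1(\phi_+)-\tilde f_1(\phi_-)\bigr)
\le c+c\int_0^{T'}\|\mu^\perp\|_\infty ,
\]
with $c$ independent of the Lipschitz constant of $\tilde f$. The oscillation of
$f(\phi)$ over $\Omega$ is at most
$\tilde f_1(\phi_+)-\tilde f_1(\phi_-)+c_0(\phi_+-\phi_-)$. Since
$|\mean g|\le cD$ by \eqref{gD}, we conclude that
\begin{equation}\label{osc}
\int_0^{T'}\|g\|_\infty\le c+c\int_0^{T'}\|\mu^\perp\|_\infty .
\end{equation}

Next we claim that $\|j\|_\infty\le cE$. This is clear at times when
$|\mean\mu|\le cD$. By the previous step and by symmetry, it remains to consider
times when $b$ is critical and $\mean\phi\ge b/2$. At such times \eqref{m3}
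gives $\mu\ge-cE$. Moreover, $Pf$ is bounded from above on $(a,b)$. Indeed, $f$
is bounded from above on $(a,0]$, and for $0\le s<b$ we have
\[
P(s)f_1(s)\le L(b-s)f_1(s)\le L\int_0^bf_1<\infty .
\]
Therefore $-cE\le P(\phi)\mu=P(\phi)g+P(\phi)f(\phi)\le cE$, which proves the
claim.

Equation \eqref{e1} can be written as $\mu^\perp=R(\mu^\perp+j-g+\cB\phi)$. We
combine this with \eqref{duphi} for $t_1=0$, and with \eqref{duS} and
\eqref{osc}. Interpolating between \eqref{gD} and the $L^\infty$ bounds, we find
\begin{align*}
\int_0^{T'}E&\le c+c\int_0^{T'}\bigl(\|\mu^\perp\|_m+\|j\|_m+\|g\|_m\bigr)\\
&\le c+c\int_0^{T'}D^{2/m}E^{1-2/m}
\le c+c\Bigl(\int_0^{T'}E\Bigr)^{1-2/m}.
\end{align*}
Hence $\int_0^{T'}E\le c$.

If $b$ is critical, then $0\le P(\phi)\le L(b-\phi)$. Taking the mean in
\eqref{e1}, we obtain
\[
\frac d{dt}\bigl(b-\mean\phi\bigr)=\mean{P(\phi)(\mu-S)}
\ge-cE\,\bigl(b-\mean\phi\bigr)\quad\hbox{whenever }\mean\phi\ge b/2 .
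\]
So $b-\mean\phi\ge1/c$ at all times. The same holds for $\mean\phi-a$ if $a$ is
critical. Now \eqref{m1} completes the proof of \eqref{muD}.

\step{Fourth a priori estimate}
We return to the general case and show that, for $t_1<t$ outside a null set,
\begin{equation}\label{second}
D(t)^2\le D(t_1)^2+c+c\int_{t_1}^t\|\mu\|_\infty D^2 .
\end{equation}
Write $w_h(t):=h^{-1}\int_t^{t+h}w$ for time averages, and set $v:=\dt\phi$ and
$\pi:=P(\phi)$. The difference quotient of \eqref{e2}, tested by $v_h$, gives
\[
\frac12\frac d{dt}\|v_h\|^2\le c_0\|v_h\|^2+(\dt\mu_h,v_h).
\]
Averaging \eqref{e1} gives $v_h=-\cA\mu_h+\pi(S_h-\mu_h)+e^h$, where
\[
e^h(t):=\frac1h\int_t^{t+h}(\pi(s)-\pi(t))(S-\mu)(s)\,ds .
\]
We insert this in the last term and obtain
\begin{align*}
&\frac12\frac d{dt}\Bigl(\|v_h\|^2+\|A^\rho\mu_h\|^2
+\int_\Omega\pi(\mu_h^2-2S_h\mu_h)\Bigr)\\
&\quad\le c_0\|v_h\|^2+\frac12\int_\Omega\dt\pi\,(\mu_h^2-2S_h\mu_h)
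-(\pi\,\dt S_h,\mu_h)+(\dt\mu_h,e^h).
\end{align*}
The last term is bounded in modulus by
$L\|\mu(t+h)-\mu(t)\|_\infty(\|v\|)_h(\|S-\mu\|)_h$. It tends to zero in $L^1$,
because translations are continuous in $L^4(0,T';L^\infty(\Omega))$ and
$v,\,S-\mu\in L^{4,2}$. We integrate between Lebesgue points and let
$h\searrow0$. In the limit, the bracket on the left differs from $D^2$ by
$1+\int_\Omega\pi S^2\le c$. By \eqref{energy} and \eqref{muD}, the right-hand
side is at most $c(1+\|\mu\|_\infty)D^2+c\|\dt S\|^2$. This proves
\eqref{second}.

\step{Fifth a priori estimate}
By the bounds on $(0,t_0)$, we can choose $t_1\in(0,t_0)$ in \eqref{second} with
$D(t_1)+\|\cB\phi(t_1)\|_m\le c$. From now on we work on $(t_1,T')$, and we set
\[
M:=\|\mu\|_{L^\infty(\Omega\times(t_1,T'))},\qquad
N(t):=\|\mu(t)\|_m+\|f(\phi(t))\|_m .
\]
Duhamel's formula for \eqref{e3} and Gronwall's lemma give
\begin{equation}\label{Sm}
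\|S(t)\|_m\le c+c\int_{t_1}^t\|\mu\|_m .
\end{equation}
If $m=2$, the identity $\mu=R(\mu+j-\dt\phi)$ and \eqref{muD} yield
\begin{equation}\label{case2}
\|\mu(t)\|_\infty\le cD(t).
\end{equation}
If $m>2$, the identity $\mu=R(\cB\phi+f(\phi)+j)$, together with \eqref{duphi}
and \eqref{Sm}, yields
\begin{equation}\label{casem}
\|\mu(t)\|_\infty\le c+cN(t)+c\int_{t_1}^t(t-s)^{-\alpha}N(s)\,ds .
\end{equation}

We first check that $M$ is finite. Since $y\in\cX$, both $D$ and
$\|\mu\|_\infty$ belong to $L^4(0,T')$. By \eqref{second} and \eqref{muD}, $D$
and $\|\mu\|$ are bounded on $(t_1,T')$. This settles the case $m=2$. If $m>2$,
interpolation gives $N\le\eps\|\mu\|_\infty+C_\eps$, where $C_\eps$ may depend
on the solution. Then \eqref{casem} and the singular Gronwall lemma
\cite[Lem.~7.1.1]{Hen} show that $M<\infty$.

Now \eqref{second} and \eqref{energy} imply
\begin{equation}\label{DM}
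D\le c(1+M)^{1/2}.
\end{equation}
We claim that also
\begin{equation}\label{fM}
\|f(\phi)\|\le c(1+M)^{1/2},\qquad \|f(\phi)\|_\infty\le c(1+M).
\end{equation}

Assume (A3)(i). Testing \eqref{e2} by $f_1(\phi)$ gives $\|f_1(\phi)\|\le cD$,
hence the first bound. Let $b_1\in[0,b)$ be the upper bound for $\phi(t_1)$ from
Lemma~\ref{Local}, and let $c'\ge0$ satisfy $f\ge-c'$ on $[0,b)$. Testing by
$(\phi-b_1-(M+c')(t-t_1))^+$ shows that this function vanishes. With the
analogous lower bound, we get $\|\phi\|_\infty\le c(1+M)$. Thus
\[
|\dt\phi+\cB\phi+f_1(\phi)|=|\mu-f(0)+c_0\phi|\le M':=c(1+M),
\]
and we may assume that $|f_1(\phi(t_1))|\le M'$. Testing by
$(\phi-f_1^{-1}(M'))^+$ and by $-(\phi-f_1^{-1}(-M'))^-$ gives
$|f_1(\phi)|\le M'$, hence the second bound.

Assume (A3)(ii). Then $\|f(\phi)\|\le c$, so that
$\|\phi\|_{H^2(\Omega)}\le c(1+\|\cB\phi\|)\le cD$. Agmon's inequality
$\|\phi\|_\infty^2\le c\|\phi\|_{H^1(\Omega)}\|\phi\|_{H^2(\Omega)}$ and
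\eqref{DM} give $\|f(\phi)\|_\infty\le c(1+M)^{3/4}$. So \eqref{fM} holds in
this case too.

By \eqref{muD}, \eqref{DM}, \eqref{fM} and interpolation,
$N\le c(1+M)^{1-1/m}$. Hence \eqref{case2} or \eqref{casem} gives
\[
M\le c(1+M)^{1-1/m},\qquad\hbox{that is,}\qquad M\le c .
\]

\step{Conclusion}
By \eqref{fM}, $f(\phi)$ is uniformly bounded, and (A2) provides the interval
$[a_*,b_*]$. The bound in $\cX$ follows from \eqref{mr}, \eqref{energy},
\eqref{Sm} and the equations. As for \eqref{mult}, the contribution of $\mu$ is
controlled by $\mu\in L^{4,\infty}$. For that of $S$, we use (A4) and
\eqref{energy} if $m=2$. If $m>2$, then $S\in L^{2,\infty}$ by \eqref{duS}.
\end{proof}

\section{The control-to-state mapping}\label{MAP}

Theorem~\ref{Wellposed} defines the mapping $\cS:L^{2,m}\to\cX$,
$\cS(u):=(\mu,\phi,S)$. Given $\bar u$, we write
$\bar y=(\bar\mu,\bar\phi,\bar S):=\cS(\bar u)$, and we denote by $\bar\cL$ the
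operator $\cL$ with the coefficients \eqref{coef} evaluated at $\bar y$. By
\eqref{mult}, both parts of Lemma~\ref{Linear} apply to $\bar\cL$, on every
interval $(0,\theta)$ with $\theta\le T$.

\begin{theorem}\label{Frechet}
The mapping $\cS:L^{2,m}\to\cX$ is continuously Fr\'echet differentiable, and
$\cS'(\bar u)h$ is the solution $z\in\cX_0$ of $\bar\cL z=(0,0,h)$. Moreover, if
$u_n\to\bar u$ weakly star in $L^\infty(Q)$, then the corresponding states
satisfy $(\phi_n,S_n)\to(\bar\phi,\bar S)$ in $C^0([0,T];H)^2$.
\end{theorem}

\begin{proof}
The first assertion follows from the inverse function theorem,
Lemma~\ref{Linear}(b) and uniqueness. For the second, \eqref{global} shows that
any subsequence of $\cS(u_n)$ has a further subsequence converging weakly in
$\cY$. Its last two components converge in $C^0([0,T];H)$. The limit satisfies
\eqref{global} by lower semicontinuity, so it lies in $\cO$. Since $f$ and $P$
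are bounded and Lipschitz continuous on $[a_*,b_*]$, we can pass to the limit in
the equations. By uniqueness, the limit is $\bar y$.
\end{proof}

We now vary the time variable together with the control. A change of time need
not preserve $\cX$, and this is why the next result is formulated in $\cY$.

\begin{theorem}\label{Time}
Let $\bar\theta\in(0,T]$, and let $\omega\in C^1([0,\bar\theta])$ satisfy
$\omega(0)=0$ and $\bar\theta+\omega(\bar\theta)\le T$. Set
$\Theta_\eps(t):=t+\eps\omega(t)$ for small $\eps>0$. Suppose that $\bar u$ and
$u_\eps$ lie in a bounded subset of $L^\infty(Q)$ and that
\[
\eps^{-1}(u_\eps\circ\Theta_\eps-\bar u)\to h
\quad\hbox{in }L^2(0,\bar\theta;H)\quad\hbox{as }\eps\searrow0 .
\]
Then, on $(0,\bar\theta)$, the quotients
$\eps^{-1}(\cS(u_\eps)\circ\Theta_\eps-\bar y)$ converge in $\cY$ to the
solution $z\in\cY_0$ of
\begin{equation}\label{lintime}
\bar\cL z=(0,0,h)+\omega'\,(\dt\bar\phi,\dt\bar\phi,\dt\bar S).
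\end{equation}
\end{theorem}

\begin{proof}
For small $\eps$, the map $\Theta_\eps$ is an increasing diffeomorphism of
$[0,\bar\theta]$ onto a subinterval of $[0,T]$. By \eqref{global}, the triples
$y_\eps=(\mu_\eps,\phi_\eps,S_\eps):=\cS(u_\eps)\circ\Theta_\eps$ are bounded in
$\cY$, and the $\phi_\eps$ are uniformly separated. The chain rule gives
\[
\cF(y_\eps)=(0,0,u_\eps\circ\Theta_\eps)
+\frac{\eps\omega'}{1+\eps\omega'}\,(\dt\phi_\eps,\dt\phi_\eps,\dt S_\eps).
\]
Hence $G_\eps:=\eps^{-1}(\cF(y_\eps)-\cF(\bar y))$ is bounded in
$L^2(0,\bar\theta;H)^3$. The quotient $z_\eps:=\eps^{-1}(y_\eps-\bar y)\in\cY_0$
solves $\cL_\eps z_\eps=G_\eps$, where $\cL_\eps$ has the coefficients
\eqref{secant} with $y_1=y_\eps$ and $y_2=\bar y$. By \eqref{mult} and
Lemma~\ref{Linear}(a), the inverses $\cL_\eps^{-1}$ are uniformly bounded. Thus
$z_\eps$ is bounded, and $y_\eps\to\bar y$ in $\cY$.

It follows that $G_\eps$ converges in $L^2$ to the right-hand side $G$ of
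\eqref{lintime}. Also, $(\cL_\eps-\bar\cL)z\to0$ in $L^2$ by dominated
convergence, since $\phi_\eps\to\bar\phi$ in measure and
$(\bar S-\bar\mu)\xi\in L^2$ for $z=(\eta,\xi,\zeta)$. Therefore
\[
z_\eps-z=\cL_\eps^{-1}\bigl(G_\eps-G-(\cL_\eps-\bar\cL)z\bigr)\to0
\quad\hbox{in }\cY.\qedhere
\]
\end{proof}

\section{The control problem}\label{CONTROL}

The data of the control problem are subject to the following assumption.
\begin{itemize}
\item[(A7)] $\kappa_1,\dots,\kappa_6\ge0$, $0<T_0\le T$,
$\phi_Q,S_Q\in L^2(Q)$, and $\phi_\Omega,S_\Omega\in H$. The functions
$u_{\min}\le u_{\max}$ belong to $L^\infty(Q)$, and $\Lambda\subset[0,1]$ is
closed and nonempty. The functionals $\Phi,\Psi:H\times H\to\R$ are of class
$C^1$, and $\Psi(\phi_0,S_0)<0$.
\end{itemize}
For a measurable function $w$ with values in $\Lambda$, we put
\[
u[w]:=(1-w)u_{\min}+w\,u_{\max},
\]
and $\Uad$ is the set of all controls of this form. The choice $\Lambda=[0,1]$
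gives box constraints, and $\Lambda=\{0,1\}$ gives on--off protocols. With $\cJ$
as in \eqref{cost}, the problem is:
\begin{equation}\label{CP}
\begin{split}
&\hbox{minimize $\cJ(u,\theta)$ over $(u,\theta)\in\Uad\times[T_0,T]$,
where $(\mu,\phi,S)=\cS(u)$,}\\
&\hbox{subject to }\ \Phi(\phi(\theta),S(\theta))\le0\ \hbox{ and }\
\Psi(\phi(t),S(t))\le0\ \hbox{ for }0\le t\le\theta .
\end{split}
\end{equation}
A constraint is removed by taking the corresponding functional equal to $-1$,
and the final time is fixed by taking $T_0=T$.

\begin{theorem}\label{Existence}
Assume {\rm(A1)--(A7)} with $\Lambda=[0,1]$. If some pair satisfies the
constraints, then \eqref{CP} has a solution.
\end{theorem}

\begin{proof}
Take a minimizing sequence with $u_n\to u\in\Uad$ weakly star in $L^\infty(Q)$
and $\theta_n\to\theta$. By Theorem~\ref{Frechet}, the constraints and the terms
of $\cJ$ that involve the state pass to the limit. The term with $\kappa_5$ is
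lower semicontinuous, because $1_{(0,\theta_n)}u_n\to1_{(0,\theta)}u$ weakly in
$L^2(Q)$.
\end{proof}

We return to a general $\Lambda$, for which we do not assert existence. Let
$(\bar u,\bar\theta)$, with $\bar u=u[\bar w]$, be a local minimizer of
\eqref{CP} in the topology of $L^2(Q)\times\R$. From now on, $\cY_0$ refers to
the interval $(0,\bar\theta)$. We write $\bar\ell$ for the running cost along
the minimizer, and
\[
\bar\Phi:=\Phi(\bar\phi(\bar\theta),\bar S(\bar\theta)),\qquad
\bar\Psi(t):=\Psi(\bar\phi(t),\bar S(t)).
\]
The partial gradients at the same points are denoted by $\bar\Phi_\phi$,
$\bar\Phi_S$, $\bar\Psi_\phi(t)$, $\bar\Psi_S(t)\in H$. For
$z=(\eta,\xi,\zeta)\in\cY_0$, we set
\begin{align*}
\Gamma_0(z):={}&\int_0^{\bar\theta}\bigl\{\kappa_1(\bar\phi-\phi_Q,\xi)
+\kappa_3(\bar S-S_Q,\zeta)\bigr\}\,dt\\
&+\kappa_2(\bar\phi(\bar\theta)-\phi_\Omega,\xi(\bar\theta))
+\kappa_4(\bar S(\bar\theta)-S_\Omega,\zeta(\bar\theta)),\\
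\Gamma_1(z):={}&(\bar\Phi_\phi,\xi(\bar\theta))+(\bar\Phi_S,\zeta(\bar\theta)),\\
\Gamma_2(z)(t):={}&(\bar\Psi_\phi(t),\xi(t))+(\bar\Psi_S(t),\zeta(t)).
\end{align*}

Given $\nu_0,\nu_1\in\R$ and a finite Borel measure $\nu$ on $[0,\bar\theta]$,
the adjoint system is formally
\begin{align*}
&\cA q-p+P(\bar\phi)(q-r)=0,\\
&-\dt(q+p)+\cB p+f'(\bar\phi)p-P'(\bar\phi)(\bar S-\bar\mu)(q-r)
=\nu_0\kappa_1(\bar\phi-\phi_Q)+\bar\Psi_\phi\,\nu,\\
&-\dt r+\cC r-P(\bar\phi)(q-r)=\nu_0\kappa_3(\bar S-S_Q)+\bar\Psi_S\,\nu,\\
&(q+p)(\bar\theta)=\nu_0\kappa_2(\bar\phi(\bar\theta)-\phi_\Omega)
+\nu_1\bar\Phi_\phi,\qquad
r(\bar\theta)=\nu_0\kappa_4(\bar S(\bar\theta)-S_\Omega)+\nu_1\bar\Phi_S ,
\end{align*}
where an atom of $\nu$ at $\bar\theta$ contributes to the final values. Its
precise meaning is that $(q,p,r)\in L^2(0,\bar\theta;H)^3$ and
\begin{equation}\label{adj}
\int_0^{\bar\theta}\bigl(\bar\cL z,(q,p,r)\bigr)_{H^3}\,dt
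=\nu_0\Gamma_0(z)+\nu_1\Gamma_1(z)+\int_{[0,\bar\theta]}\Gamma_2(z)\,d\nu
\quad\hbox{for all }z\in\cY_0 .
\end{equation}

\begin{proposition}\label{Adjoint}
Problem \eqref{adj} has a unique solution $(q,p,r)\in L^2(0,\bar\theta;H)^3$.
\end{proposition}

\begin{proof}
The right-hand side is a bounded linear functional on $\cY_0$, and $\bar\cL$ is
an isomorphism of $\cY_0$ onto $L^2(0,\bar\theta;H)^3$. The assertion follows
from the Riesz representation theorem.
\end{proof}

The \emph{Hamiltonian} along the minimizer is
\[
\cH:=\nu_0\bar\ell+(q+p,\dt\bar\phi)+(r,\dt\bar S).
\]
At this stage, we only know that $\cH\in L^1(0,\bar\theta)$. The statements on
$\cH$ will require
\begin{equation}\label{H1}
\phi_Q,\ S_Q,\ u_{\min},\ u_{\max}\in H^1(0,T;H).
\end{equation}
Under this condition we define
\begin{align*}
\dot u&:=(1-\bar w)\,\dt u_{\min}+\bar w\,\dt u_{\max},\\
\dot\ell&:=-\kappa_1(\bar\phi-\phi_Q,\dt\phi_Q)-\kappa_3(\bar S-S_Q,\dt S_Q)
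+\kappa_5(\bar u,\dot u).
\end{align*}
Only the data are differentiated in these expressions. Here is our main result.

\begin{theorem}\label{Main}
Assume {\rm(A1)--(A7)}, and let $(\bar u,\bar\theta)$ be a local minimizer of
\eqref{CP}. Then there are $\nu_0,\nu_1\ge0$ and a nonnegative Borel measure
$\nu$ on $[0,\bar\theta]$ with
\begin{equation}\label{slack}
\nu_0+\nu_1+\nu([0,\bar\theta])=1,\qquad \nu_1\bar\Phi=0,\qquad
\operatorname{supp}\nu\subset\{\bar\Psi=0\},
\end{equation}
such that the solution $(q,p,r)$ of \eqref{adj} satisfies
\begin{equation}\label{pmp}
r\bar u+\frac{\nu_0\kappa_5}2\,\bar u^2
=\min_{\lambda\in\Lambda}\Bigl(r\,u[\lambda]
+\frac{\nu_0\kappa_5}2\,u[\lambda]^2\Bigr)
\quad\hbox{a.e.\ in }\Omega\times(0,\bar\theta).
\end{equation}
If \eqref{H1} holds, the multipliers can be chosen so that, in addition, $\cH$
has an absolutely continuous representative on $[0,\bar\theta]$ with
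\begin{align}
&\cH'=\nu_0\dot\ell+(r,\dot u)\quad\hbox{a.e.\ in }(0,\bar\theta),\label{ham}\\
&\cH(\bar\theta)\,(\theta-\bar\theta)\ge0
\quad\hbox{for every }\theta\in[T_0,T].\label{trans}
\end{align}
If the state constraints are inactive, then $\nu_0=1$, $\nu_1=0$ and $\nu=0$.
\end{theorem}

\begin{proof}
A \emph{variation} consists of finitely many measurable functions
$w_1,\dots,w_N$ on $\Omega\times(0,\bar\theta)$ with values in $\Lambda$,
weights $\beta_1,\dots,\beta_N\ge0$ with sum one, and a function
$\omega\in C^1([0,\bar\theta])$ with $\omega(0)=0$ and
$\bar\theta+\omega(\bar\theta)\in[T_0,T]$. If \eqref{H1} is not assumed, we
allow only $\omega=0$ and omit all terms containing $\omega$.

\step{Expansion along a variation}
Let $\Theta_\eps$ be as in Theorem~\ref{Time}, and put
$\theta_\eps:=\Theta_\eps(\bar\theta)\in[T_0,T]$. Set $w_0:=\bar w$ and
$v^i:=u[w_i]$. For $i=0,\dots,N$, let $v^i_\eps\in\Uad$ equal
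$u[w_i\circ\Theta_\eps^{-1}]$ for $t<\theta_\eps$ and $\bar u$ afterwards.
Define
\[
u_\eps:=(1-\eps)v^0_\eps+\eps\sum_{i=1}^N\beta_iv^i_\eps .
\]
Let $J_\eps$ be the value obtained from $\cJ(u_\eps,\theta_\eps)$ on replacing
$\|u_\eps\|^2$ in the running cost by
$(1-\eps)\|v^0_\eps\|^2+\eps\sum_{i}\beta_i\|v^i_\eps\|^2$.

For $g\in H^1(0,T;H)$, the quotient $\eps^{-1}(g\circ\Theta_\eps-g)$ tends to
$\omega\,\dt g$ in $L^2(0,\bar\theta;H)$. Since
$v^i_\eps\circ\Theta_\eps=(1-w_i)\,u_{\min}\circ\Theta_\eps
+w_i\,u_{\max}\circ\Theta_\eps$, Theorem~\ref{Time} applies with
\[
h=\sum_{i=1}^N\beta_i(v^i-\bar u)+\omega\dot u .
\]
Let $z$ be the corresponding solution of \eqref{lintime}. We change variables by
$\Theta_\eps$ in the running cost and recall that convergence in $\cY$ implies
uniform convergence in $H$ of the last two components. This gives
$J_\eps=\cJ(\bar u,\bar\theta)+\eps J'+o(\eps)$, where
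\begin{equation}\label{Jprime}
J':=\Gamma_0(z)+\int_0^{\bar\theta}\Bigl\{\omega'\bar\ell+\omega\dot\ell
+\frac{\kappa_5}2\sum_{i=1}^N\beta_i\bigl(\|v^i\|^2-\|\bar u\|^2\bigr)
\Bigr\}\,dt .
\end{equation}
Along the state $\cS(u_\eps)$, the value of $\Phi$ at time $\theta_\eps$ and the
value of $\Psi$ at time $\Theta_\eps(t)$ are, respectively,
\begin{equation}\label{cons}
(1-\eps)\bar\Phi+\eps\bigl(\bar\Phi+\Gamma_1(z)\bigr)+o(\eps),\qquad
(1-\eps)\bar\Psi(t)+\eps\bigl(\bar\Psi+\Gamma_2(z)\bigr)(t)+o(\eps).
\end{equation}
The last remainder is uniform in $t$, since $\Psi$ is $C^1$ and the optimal
trajectory is compact in $H\times H$.

\step{Return to admissible controls}
Let $\mathcal W$ be the set of the triples
\[
\bigl(J',\ \bar\Phi+\Gamma_1(z),\ \bar\Psi+\Gamma_2(z)\bigr)
\in\R\times\R\times C^0([0,\bar\theta])
\]
generated by all variations. This set is convex: to combine two variations, we
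join their lists of functions, rescale the weights, and take the corresponding
convex combination of the two functions $\omega$.

We claim that no element of $\mathcal W$ has three strictly negative components.
Suppose otherwise. By \eqref{Jprime} and \eqref{cons}, for all small $\eps$ we
have $J_\eps<\cJ(\bar u,\bar\theta)$, and $(u_\eps,\theta_\eps)$ satisfies both
state constraints strictly. Divide $(0,T)$ into $n$ equal intervals, and divide
each of them into parts of relative lengths
$1-\eps,\eps\beta_1,\dots,\eps\beta_N$. Let $u_{\eps,n}\in\Uad$ equal
$v^0_\eps,\dots,v^N_\eps$ on these parts, respectively. As $n\to\infty$,
\[
u_{\eps,n}\to u_\eps,\qquad
u_{\eps,n}^2\to(1-\eps)(v^0_\eps)^2+\eps\sum_{i=1}^N\beta_i(v^i_\eps)^2
\quad\hbox{weakly star in }L^\infty(Q).
\]
By Theorem~\ref{Frechet}, the pair $(u_{\eps,n},\theta_\eps)$ satisfies the
constraints for large $n$, and its cost tends to $J_\eps$. Moreover,
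\[
\lim_{n\to\infty}\|u_{\eps,n}-\bar u\|_{L^2(Q)}^2
\le\|v^0_\eps-\bar u\|_{L^2(Q)}^2+c\eps ,
\]
and the right-hand side tends to zero with $\eps$. Choosing first $\eps$ small
and then $n$ large contradicts local optimality. This proves the claim.

\step{Conclusion}
The Hahn--Banach theorem separates $\mathcal W$ from the open convex cone of
strictly negative triples. We obtain nonnegative $\nu_0,\nu_1,\nu$, normalized
as in \eqref{slack}, such that
\[
\nu_0J'+\nu_1\bigl(\bar\Phi+\Gamma_1(z)\bigr)
+\int_{[0,\bar\theta]}\bigl(\bar\Psi+\Gamma_2(z)\bigr)\,d\nu\ge0
\]
for every variation. The variation with $N=1$, $w_1=\bar w$, $\omega=0$ gives
$\nu_1\bar\Phi+\int\bar\Psi\,d\nu\ge0$. Both terms are nonpositive, so both
vanish. This proves \eqref{slack} and the last assertion of the theorem.

Now take $N=1$ and write $v:=u[w_1]$. By \eqref{adj}, \eqref{lintime} and
\eqref{Jprime}, the inequality becomes
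\begin{equation}\label{master}
\int_0^{\bar\theta}\Bigl\{(r,v-\bar u)
+\frac{\nu_0\kappa_5}2\bigl(\|v\|^2-\|\bar u\|^2\bigr)
+\omega'\cH+\omega\bigl(\nu_0\dot\ell+(r,\dot u)\bigr)\Bigr\}\,dt\ge0 .
\end{equation}
Choose $\omega=0$, and let $w_1$ equal $\lambda$ on an arbitrary measurable set
and $\bar w$ elsewhere. Letting $\lambda$ run through a countable dense subset
of $\Lambda$, we obtain \eqref{pmp}.

Finally, assume \eqref{H1} and choose $w_1=\bar w$. For
$\omega\in C_c^\infty(0,\bar\theta)$, both $\omega$ and $-\omega$ are allowed in
\eqref{master}. Hence \eqref{ham} holds in the sense of distributions. Its
right-hand side is integrable, so $\cH\in W^{1,1}(0,\bar\theta)$. For a general
$\omega$, integration by parts reduces \eqref{master} to
$\omega(\bar\theta)\cH(\bar\theta)\ge0$. The choice
$\omega(t)=(\theta-\bar\theta)t/\bar\theta$ gives \eqref{trans}.
\end{proof}

\begin{remark}
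Take $T_0=T$, $\Lambda=[0,1]$, $\kappa_6=0$ and $\Phi=\Psi=-1$. Then $\nu_0=1$,
and \eqref{pmp} is equivalent to
\[
\int_Q(r+\kappa_5\bar u)(v-\bar u)\ge0\quad\hbox{for all }v\in\Uad .
\]
Under the hypotheses of \cite{CGS}, the state constructed there belongs to $\cO$
with $m=2$, and the adjoint state constructed there satisfies \eqref{adj}. By
uniqueness, they coincide with ours. In view of Remark~\ref{Source},
\cite[Thm.~4.7]{CGS} is thus a special case of Theorem~\ref{Main}. The condition
$\kappa_4S_\Omega\in V_C^\tau$ imposed in \cite{CGS} gives a more regular
adjoint state, but the optimality condition holds without it.
\end{remark}

\begin{remark}
Suppose that the functions in \eqref{H1} do not depend on time and that
$T_0<\bar\theta<T$. Then \eqref{ham} and \eqref{trans} give $\cH\equiv0$. An
example is the problem of reaching the set $\|\phi-\phi_\Omega\|\le\delta$ in
minimal time, which corresponds to $\kappa_1=\dots=\kappa_5=0$, $\kappa_6=1$ and
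$\Phi(\phi,S)=\|\phi-\phi_\Omega\|^2-\delta^2$. For $\Lambda=[0,1]$, we obtain
\[
(q+p,\dt\bar\phi)+(r,\dt\bar S)=-\nu_0\quad\hbox{a.e.\ in }(0,\bar\theta),
\]
together with $\bar u=u_{\min}$ where $r>0$ and $\bar u=u_{\max}$ where $r<0$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Are} W. Arendt, Semigroups and evolution equations: functional
calculus, regularity and kernel estimates, in \emph{Handbook of Differential
Equations: Evolutionary Equations, Vol.~I}, North-Holland, 2004, 1--85.

\bibitem{BGS} A. Bonfoh, M. Grasselli, G. Schimperna, A doubly fractional
Cahn--Hilliard equation with singular potential: regularity and the global
attractor, preprint arXiv:2612.07038 (2026).

\bibitem{CRW} C. Cavaterra, E. Rocca, H. Wu, Long-time dynamics and optimal
control of a diffuse interface model for tumor growth, \emph{Appl. Math. Optim.}
{\bf83} (2021), 739--787.

\bibitem{CGSwp} P. Colli, G. Gilardi, J. Sprekels, Well-posedness and regularity
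for a fractional tumor growth model, \emph{Adv. Math. Sci. Appl.} {\bf28}
(2019), 343--375.

\bibitem{CGS} P. Colli, G. Gilardi, J. Sprekels, A distributed control problem
for a fractional tumor growth model, \emph{Mathematics} {\bf7} (2019), 792.
Theorem numbers refer to arXiv:1907.10452.

\bibitem{CGSas} P. Colli, G. Gilardi, J. Sprekels, Asymptotic analysis of a
tumor growth model with fractional operators, \emph{Asymptot. Anal.} {\bf120}
(2020), 41--72.

\bibitem{CGSch} P. Colli, G. Gilardi, J. Sprekels, Optimal distributed control
of a generalized fractional Cahn--Hilliard system, \emph{Appl. Math. Optim.}
{\bf82} (2020), 551--589.

\bibitem{CRS} P. Colli, E. Rocca, J. Sprekels, Optimal control of a tumor growth
model with hyperbolic relaxation of the chemical potential, preprint
arXiv:2603.14960 (2026).

\bibitem{CSS} P. Colli, A. Signori, J. Sprekels, Second-order analysis of an
optimal control problem in a phase field tumor growth model with singular
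potentials and chemotaxis, \emph{ESAIM Control Optim. Calc. Var.} {\bf27}
(2021), Paper No.~73.

\bibitem{Dore} G. Dore, $L^p$ regularity for abstract differential equations, in
\emph{Functional Analysis and Related Topics, 1991}, Lecture Notes in Math.
{\bf1540}, Springer, 1993, 25--38.

\bibitem{DV} G. Dore, A. Venni, On the closedness of the sum of two closed
operators, \emph{Math. Z.} {\bf196} (1987), 189--201.

\bibitem{DR} X. T. Duong, D. W. Robinson, Semigroup kernels, Poisson bounds, and
holomorphic functional calculus, \emph{J. Funct. Anal.} {\bf142} (1996),
89--128.

\bibitem{Fuj} D. Fujiwara, Concrete characterization of the domains of
fractional powers of some elliptic differential operators of the second order,
\emph{Proc. Japan Acad.} {\bf43} (1967), 82--86.

\bibitem{GLR} H. Garcke, K. F. Lam, E. Rocca, Optimal control of treatment time
in a diffuse interface model of tumor growth, \emph{Appl. Math. Optim.} {\bf78}
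(2018), 495--544.

\bibitem{Haa} M. Haase, \emph{The Functional Calculus for Sectorial Operators},
Birkh\"auser, 2006.

\bibitem{Ham} R. S. Hamilton, \emph{Harmonic Maps of Manifolds with Boundary},
Lecture Notes in Math. {\bf471}, Springer, 1975.

\bibitem{HZO} A. Hawkins-Daarud, K. G. van der Zee, J. T. Oden, Numerical
simulation of a thermodynamically consistent four-species tumor growth model,
\emph{Int. J. Numer. Methods Biomed. Eng.} {\bf28} (2012), 3--24.

\bibitem{Hen} D. Henry, \emph{Geometric Theory of Semilinear Parabolic
Equations}, Lecture Notes in Math. {\bf840}, Springer, 1981.

\bibitem{Lam} D. Lamberton, \'Equations d'\'evolution lin\'eaires associ\'ees
\`a des semi-groupes de contractions dans les espaces $L^p$,
\emph{J. Funct. Anal.} {\bf72} (1987), 252--262.

\bibitem{MZ} A. Miranville, S. Zelik, Robust exponential attractors for
Cahn--Hilliard type equations with singular potentials, \emph{Math. Methods
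Appl. Sci.} {\bf27} (2004), 545--582.

\bibitem{Ouh} E. M. Ouhabaz, \emph{Analysis of Heat Equations on Domains},
Princeton University Press, 2005.

\bibitem{RZ} J.-P. Raymond, H. Zidani, Pontryagin's principle for time-optimal
problems, \emph{J. Optim. Theory Appl.} {\bf101} (1999), 375--402.

\bibitem{Sig} A. Signori, Penalisation of long treatment time and optimal
control of a tumour growth model of Cahn--Hilliard type with singular potential,
\emph{Discrete Contin. Dyn. Syst.} {\bf41} (2021), 2519--2542.

\bibitem{War} J. Warga, \emph{Optimal Control of Differential and Functional
Equations}, Academic Press, 1972.

\end{thebibliography}
\end{document}
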